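\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{\scshape The price of strictness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much efficiency must be given up if a mechanism is to work in \emph{every} ex-ante $\eps$-equilibrium, under every common prior? We answer this for one-dimensional linear private values, with finitely many alternatives, lotteries and unrestricted payments. Among mechanisms that have equilibria, the least worst-case loss is of order $\eps^{k/(2k-1)}$, where $k \geq 2$ is the largest number of agents affected by a marginal switch of efficient alternative. Among strategy-proof mechanisms, it is of order $\eps^{1/2}$. For small $\eps$, every strategy-proof single-unit auction is thus beaten by one that loses only $O(\eps^{2/3})$, which we construct explicitly. If only agents' coarse (external) regret is bounded, then strict strategy-proofness is optimal up to a constant factor.
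\end{abstract}

\section{Introduction}

A mechanism with an efficient equilibrium may have inefficient ones too. Take a second-price auction between two bidders whose values are $2/3$ and $1/3$. If the first bids $0$ and the second bids $1$, then the good goes to the wrong bidder, and neither can gain by changing her bid.

Escudé and Sinander (2020) showed that with one-dimensional types, this defect can be removed at arbitrarily small cost: a slight modification makes truth-telling strictly dominant. But a slight modification changes payoffs only slightly, so the bad equilibrium survives as an approximate one. A principal whose agents may forgo an expected payoff of $\eps$ therefore faces a trade-off. To rule out bad play she must strengthen incentives, and to strengthen incentives she must sometimes allocate inefficiently.

In this paper, we determine the terms of this trade-off. Agents have one-dimensional private values and linear payoffs. There are finitely many alternatives, and the principal may use lotteries and arbitrary payments. She knows $\eps$, but knows neither the prior nor the agents' information, and she evaluates a mechanism by its worst-case loss of allocative efficiency.

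The environment turns out to matter through a single integer $k$: the largest number of agents whose allocations change when the efficient alternative switches at the margin. A single-unit auction has $k=2$, and a public good for $n$ agents has $k=n$. For every environment with $k \geq 2$, the least achievable loss is as follows, up to constants that depend on the environment.
\begin{center}
\begin{tabular}{lcc}
& $\eps$-equilibria & coarse $\eps$-equilibria \\ \hline
strategy-proof mechanisms\rule{0pt}{2.6ex} & $\eps^{1/2}$ & $\eps^{1/2}$ \\
all mechanisms that have equilibria & $\eps^{k/(2k-1)}$ & $\eps^{1/2}$
\end{tabular}
\end{center}
The first column covers approximate Bayes--Nash equilibria on all common-prior information structures, as well as learning with small swap regret. The second also covers learning with small external regret.

In §\ref{sec:strict}, we show that a strictly strategy-proof mechanism achieves $\eps^{1/2}$, and that no mechanism does better against coarse equilibria. This gives strict strategy-proofness an optimality foundation.

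In §\ref{sec:forecasts}, we show that against ordinary $\eps$-equilibria, strategy-proofness is suboptimal by a factor that grows without bound as $\eps \to 0$. The better mechanisms ask agents to forecast each other's messages, and confine their distortions to bids that the forecasts deem unlikely.

\section{Environment}
\label{sec:environment}

There are $n$ agents and a finite set $A$ of alternatives. Alternative $a$ gives agent $i$ the allocation $x_a^i \in [0,1]$, and costs $c_a \in \R$. Distinct alternatives have distinct pairs $(x_a,c_a)$, and no agent's allocation is the same in all alternatives. Agent $i$ knows her type $t^i \in [0,1]$, and her payoff is $t^i x_a^i - p^i$ when she pays $p^i \in \R$. Welfare is $w(a,t) = t \cdot x_a - c_a$. Write $W(t) = \max_a w(a,t)$ and $\bar w = \max_{a,t} [W(t)-w(a,t)]$.

A \emph{mechanism} $\M$ gives each agent $i$ a set $M^i$ of messages, and maps each message profile $m$ into a lottery over $A$ and payments $P^i(m)$. Let $X^i(m)$ be $i$'s expected allocation, and $u^i(m,t^i) = t^i X^i(m) - P^i(m)$. A mechanism, direct or not, is \emph{strategy-proof} iff every type of every agent has a message that is optimal against all $m^{-i}$. A direct mechanism is \emph{strictly} strategy-proof iff the truth is always uniquely optimal.

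A \emph{play} is a finitely supported distribution of types and messages $(t,m)$.\footnote{Finite support merely avoids measurability issues. Our upper bounds hold for arbitrary distributions, with the same proofs.} Its \emph{loss} is $\E[W(t)-w(a,t)]$, where $a$ is the alternative drawn. Agent $i$'s \emph{regret} is
\[
\sup_{\psi : [0,1] \times M^i \to M^i} \E\left[ u^i\left( \psi(t^i,m^i), m^{-i}, t^i \right) - u^i(m,t^i) \right] .
\]
Her \emph{coarse regret} is the positive part of the same supremum, taken over maps $\psi$ that depend only on $t^i$. The (coarse) regret of a play is the sum of the agents' (coarse) regrets. Let $L(\M,\eps)$ be the supremum of the loss over plays with regret at most $\eps$, and define $L^{\mathrm c}(\M,\eps)$ likewise using coarse regret. Clearly $L \leq L^{\mathrm c}$, with equality for strategy-proof mechanisms.

Plays with small regret are approximate Bayes correlated equilibria (Bergemann and Morris, 2016). On any common-prior information structure in which agents know their own types, strategies from which the ex-ante gains from deviating total at most $\eps$ induce a play with regret at most $\eps$. Conversely, every such play arises in this way, by letting $i$ observe $(t^i,m^i)$.

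A mechanism without approximate equilibria would have a vacuous guarantee. We therefore call $\M$ \emph{admissible} iff for every $\eta>0$ and every finitely supported independent prior, it has an $\eta$-equilibrium: finitely supported mixed strategies from which no type gains more than $\eta$ by deviating. Finite mechanisms and strategy-proof mechanisms are admissible, as are continuous mechanisms with compact metric message sets.

We shall use the envelope formula in the following form. Let $z \mapsto [z]$ be an increasing map that rounds $[0,1]$ to a set of permitted bids, leaving permitted bids fixed. Suppose that an agent's allocation $x(b)$ is increasing in her bid $b$, and that she makes the \emph{envelope payment} $b x(b) - \int_0^b x([z]) \dd z$, which lies in $[0,1]$. Then type $t$'s gain from bidding $[t]$ instead of $b$ is
\begin{equation}
\int_b^t \bigl( x([z]) - x(b) \bigr) \dd z \geq 0 .
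\label{eq:gain} \tag{$\star$}
\end{equation}

It remains to define $k$. The \emph{cell} of $a$ is the polytope $\{ t \in [0,1]^n : w(a,t)=W(t) \}$. Call $a$ \emph{essential} iff its cell has dimension $n$, and call two essential alternatives \emph{neighbours} iff their cells meet in a set of dimension $n-1$. Set
\[
k = \max_{\text{neighbours } a,a'} \# \left\{ i : x_a^i \neq x_{a'}^i \right\} .
\]
We assume throughout that $k \geq 2$, so that agents interact. Bilateral trade has $k=2$, as does an auction of fewer than $n$ identical units to unit-demand bidders. If one bidder wants a bundle of $j$ goods, and each good is wanted by one other bidder, then $k=j+1$. A public good with cost in $(0,n)$ has $k=n$.

\begin{lemma}
\label{lemma:geometry}
(a) There is a constant $K$ such that for every essential $a$ and every $t$,
\[
W(t)-w(a,t) \leq K \sum_{\text{neighbours } a' \text{ of } a} \bigl( w(a',t)-w(a,t) \bigr)^+ .
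\]
(b) There are alternatives $a \neq a'$, a number $g>0$, a set $S$ of $k$ agents, two types (`keen' and `reluctant') for each agent in $S$, and one type for each other agent, with the following property. If all agents in $S$ are keen, then $a'$ yields at least $g$ more welfare than any other alternative. At the other $2^k-1$ profiles, $a$ does.
\end{lemma}

\begin{proof}
The essential cells cover the cube, so each facet of the cell of $a$ that is not on the cube's boundary lies in the hyperplane $w(a',\cdot)=w(a,\cdot)$ of some neighbour $a'$. The cell is thus cut out of the cube by the neighbours' inequalities. By Hoffman's (1952) bound, the distance from a point to a non-empty polyhedron is at most a constant times the point's total violation of the defining inequalities. Part (a) follows, since $W-w(a,\cdot)$ is Lipschitz and vanishes on the cell.

For (b), take neighbours $a,a'$ such that the support $S$ of $e = x_{a'}-x_a$ has $k$ elements. Let $t_*$ be relatively interior to the intersection of their cells. Near $t_*$, the two cells are the two sides of the hyperplane $e \cdot (t-t_*)=0$. For small $h>0$, give $i \in S$ the keen type $t_*^i + h/e^i$ and the reluctant type $t_*^i - kh/e^i$, and give $i \notin S$ the type $t_*^i$. Then $e \cdot (t-t_*)$ is positive if all are keen, and negative otherwise. Finally, an essential alternative is uniquely efficient on the interior of its cell.
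\end{proof}

\section{Strictness costs $\sqrt{\eps}$}
\label{sec:strict}

Our first result settles three of the four entries of the table.

\begin{theorem}
\label{theorem:strict}
There are constants $c,C>0$, depending only on the environment, such that for every $\eps \in (0,1]$:
\begin{itemize}
\item[(a)] some strictly strategy-proof direct mechanism has $L^{\mathrm c}(\M,\eps) \leq C\sqrt{\eps}$;
\item[(b)] every admissible mechanism has $L^{\mathrm c}(\M,\eps) \geq c\sqrt{\eps}$. In particular, every strategy-proof mechanism has $L(\M,\eps) \geq c\sqrt{\eps}$.
\end{itemize}
\end{theorem}

The mechanism in (a) is a Vickrey--Clarke--Groves mechanism with a logarithmic barrier. It is ex-post individually rational and pays no subsidies.

\begin{proof}[Proof of (a)]
Fix $\kappa>0$. Given reports $b$, draw the alternative from the lottery $q(b)$ that maximises the strictly concave function
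\[
V(q,b) = \sum_{a} q_a w(a,b) + \kappa \sum_a \log q_a ,
\]
and write $\Phi(b)$ for the maximum. The first-order condition is
\begin{equation}
w(a,b) = \lambda - \kappa / q_a(b) \quad \text{for all $a$},
\label{eq:foc}
\end{equation}
for some $\lambda$ depending on $b$. Charge $P^i(b) = b^i X^i(b) - \Phi(b) + \Phi(0,b^{-i})$. Type $t^i$ then earns $V(q(b),(t^i,b^{-i})) - \Phi(0,b^{-i})$ from reporting $b^i$. Distinct reports $b^i$ yield distinct lotteries, by \eqref{eq:foc} and because $x_a^i$ varies with $a$. So the truth is uniquely optimal.

Fix $t$ and $b$, write $q=q(b)$, and let $R^i \geq 0$ be $i$'s gain from switching to the truth. Fix $a \in A$, and let $\rho = 1/(2n|A|)$. Let $q'$ be the lottery that selects $a$ with probability $\rho q_a$, and otherwise draws from $q$. Each number $y_{a'} = q'_{a'}/q_{a'}-1$ lies in $[-\rho,\rho]$, where $y - \log(1+y) \leq y^2$. Using \eqref{eq:foc},
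\begin{align*}
R^i &\geq V(q',(t^i,b^{-i})) - V(q,(t^i,b^{-i})) \\
&= \rho q_a (t^i-b^i)\left(x_a^i - X^i(b)\right) - \kappa \sum_{a'} \left[ y_{a'} - \log(1+y_{a'}) \right] \\
&\geq \rho q_a (t^i-b^i)\left(x_a^i - X^i(b)\right) - \kappa |A| \rho^2 .
\end{align*}
Suppose that $\sum_i R^i \leq \kappa\rho/2$. Summing over $i$ yields $(t-b)\cdot(x_a - X(b)) \leq \kappa/q_a$, so by \eqref{eq:foc} again,
\[
w(a,t) - \sum_{a'} q_{a'} w(a',t) = \kappa|A| - \kappa/q_a + (t-b)\cdot(x_a-X(b)) \leq \kappa |A| .
\]
This holds for every $a$. In a play with coarse regret at most $\eps$, the supposition fails with probability at most $2\eps/(\kappa\rho)$ by Markov's inequality. The loss is therefore at most $\kappa|A| + 4n|A|\bar w \eps/\kappa$. Take $\kappa=\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of (b)]
We use the objects from Lemma \ref{lemma:geometry}(b). Fix any $\ell > L^{\mathrm c}(\M,\eps)$. We must show that $\ell \geq c\sqrt\eps$, and may assume that $\ell \leq 2^{-k-1}g$.

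Let $b$ be uniformly distributed on the $2^k$ type profiles, and let $m$ be the messages sent in an $\eta$-equilibrium for this prior, where $\eta = \eps/(2n)$. The play $(b,m)$ has coarse regret at most $\eps$, hence loss below $\ell$. So conditional on any value of $b$, the alternative efficient at $b$ is drawn with probability at least $1-2^k\ell/g \geq 1/2$.

We now change the types while keeping the messages. Let $b_0$ be the profile at which nobody is keen, and $b_i$ the one at which only $i \in S$ is. Since $k \geq 2$, $a$ is efficient at all of these. Fix $\rho \leq 2^{-k}$, and define $t$ as follows, randomising independently of $m$ given $b$. On a sub-event of $\{b=b_0\}$ of probability $\rho$, all agents in $S$ are keen. For each $i \in S$, on a sub-event of $\{b=b_i\}$ of probability $\rho$, we set $t=b_0$. Otherwise $t=b$.

For every $i$, the pair $(t^i,b^{-i})$ has the same law as $b$, so $(t^i,m^{-i})$ has the same law as $(b^i,m^{-i})$. A deviation that depends only on $t^i$ therefore earns at most $\eta + \E u^i(m,b^i)$. So in the play $(t,m)$, the gain from such a deviation is at most $\eta + \E[(b^i-t^i)X^i(m)]$. The last term is zero for $i \notin S$, and for $i \in S$ it is at most
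\[
\rho \left| \E[X^i(m) \mid b=b_i] - \E[X^i(m) \mid b=b_0] \right| \leq \rho\, 2^{k+1} \ell/g .
\]
With $\rho = \min\{ 2^{-k}, \eps g/(k 2^{k+2}\ell) \}$, the play has coarse regret at most $\eps$. With probability at least $\rho/2$, all are keen and $a$ is drawn. Hence $\ell > \rho g/2$, which gives the claim.
\end{proof}

\begin{remark}
It matters how strictness is introduced. With two bidders, Escudé and Sinander's modification runs the second-price auction with probability $1-\delta$, and otherwise assigns the good with probabilities proportional to $b^i+1$. Truthful play at types $(1,0)$ loses $\delta/3$. Bids $(0,z)$ at types $(z,0)$ lose at least $z/2$, and have regret at most $\delta z^2$ by \eqref{eq:gain}. So $L(\M,\eps) \geq \eps^{1/3}/3$ for every $\delta$.
\end{remark}

\section{Forecasts are cheaper than dominance}
\label{sec:forecasts}

The mechanism of §\ref{sec:strict} buys incentives of strength $\kappa$ with a distortion of order $\kappa$ at every profile of bids. Much of this is unnecessary. An agent who expects to be pivotal with probability $\kappa$ already has incentives of strength $\kappa$. If she does not, then some bids of the other agents must be unlikely, and distortions at those bids are cheap. A principal who elicits beliefs can exploit this.

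\begin{theorem}
\label{theorem:main}
There are constants $c,C>0$, depending only on the environment, such that for every $\eps \in (0,1]$:
\begin{itemize}
\item[(a)] some finite mechanism has $L(\M,\eps) \leq C \eps^{k/(2k-1)}$;
\item[(b)] every admissible mechanism has $L(\M,\eps) \geq c\, \eps^{k/(2k-1)}$.
\end{itemize}
\end{theorem}

By Theorems \ref{theorem:strict} and \ref{theorem:main}, insisting on strategy-proofness multiplies the least loss by a factor of order $\eps^{-1/(4k-2)}$.

To see where the exponent comes from, suppose that a switch of alternative requires $k$ agents to bid keenly, and that each does so independently with probability $p$. Each is then pivotal with probability $p^{k-1}$. Extra incentives are needed only if $p < \kappa^{1/(k-1)}$, and in that case, responding to a lone keen bid with probability $\kappa$ costs about $\kappa p < \kappa^{k/(k-1)}$. Balancing this against $\eps/\kappa$ gives $\eps^{k/(2k-1)}$. The proof of (a), in appendix \ref{app:general}, must handle arbitrary correlation and a continuum of types.

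\begin{proof}[Proof of (b)]
We again use Lemma \ref{lemma:geometry}(b). Fix any $\ell > L(\M,\eps)$, and set $p = \ell^{1/k}$ and $\pi = (1+1/g)\ell$. We may assume that $p,\pi \leq 1/2$. Let the agents in $S$ be keen independently with probability $p$, and take an $\eta$-equilibrium with $2n\eta \leq \min\{\eps,\pi/p\}$. The resulting play has regret at most $\eps/2$, hence loss below $\ell$. So an alternative other than $a$ is drawn with probability at most $p^k + \ell/g = \pi$. It follows that both types of $i \in S$ have an interim expected allocation within $\pi/p$ of $x_a^i$.

Consider a second play, in which messages have the same distribution, but all agents in $S$ are in fact keen. Its loss is at least $g/2$. Messages are independent across agents, so each agent faces the same distribution of $m^{-i}$ as before, whatever she sends. Agents outside $S$ thus have regret at most $\eta$. For $i \in S$, the reluctant type gains at most $\eta$ from switching to the keen type's strategy, so the keen type gains at most $\eta + 2\pi/p$ from the same switch. Agent $i$'s regret is therefore at most $2\eta + 2\pi/p$. The second play has regret at most
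\[
r = (2k+1)\pi/p = (2k+1)(1+1/g)\,\ell^{(k-1)/k} .
\]
Regret is convex in the play. Mixing the two plays, with weight $\min\{1,\eps/(2r)\}$ on the second, thus gives regret at most $\eps$. Hence $\ell > (g/2)\min\{1,\eps/(2r)\}$, which rearranges to $\ell \geq c\,\eps^{k/(2k-1)}$.
\end{proof}

The mechanism behind part (a) elicits higher-order beliefs, using large stakes. For the sale of a single good ($x_a$ is a unit vector or zero, and $c_a=0$), an explicit mechanism with moderate stakes suffices.

Set $\kappa = \eps^{1/3}/500$, $N = \lceil \kappa^{-2} \rceil$, $\delta = \eps/(2n)$ and $N' = \lceil nN/\delta \rceil$. To avoid ties, give bidder $i$ the bids $\{ (j + \frac{i}{n+1})/N : j=0,\dots,N-1 \}$, and let $[z]^i$ be her bid in the same interval $[j/N,(j+1)/N)$ as $z$, the last interval being closed. Let $B$ be the set of all $nN$ bids.

\medskip\noindent\textbf{The forecast auction.}
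Each bidder $i$ submits a bid $b^i$ and a forecast $G^i$ of the highest rival bid $y^i$. A forecast is a distribution on $B$ whose probabilities are positive multiples of $1/N'$. If $i$ bids highest, then the runner-up gets the good with probability $\varphi^i(y^i,b^i)$, and $i$ gets it otherwise, where
\[
\varphi^i(y,b) = \kappa\, \1\left\{ \frac{G^i[y,b]}{G^i[0,b]} \leq \kappa \right\} + \kappa\, \1\left\{ \frac{G^i[y,b]}{G^i[0,b]} \leq 500\kappa^2 \right\} .
\]
Each bidder pays $-\log G^i(y^i)$ plus her envelope payment, computed with all forecasts held fixed.
\medskip

The runner-up thus has a chance only if she comes surprisingly close, as judged by the highest bidder's own forecast. Since $\varphi^i$ increases in $y$ and decreases in $b$, each bidder's allocation increases in her bid. Bidding $[t^i]^i$ is therefore always optimal; only the best forecast depends on what others do.

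\begin{proposition}
\label{prop:auction}
There is an absolute constant $C$ such that for every $n \geq 2$ and $\eps \in (0,1]$, the forecast auction has $L(\M,\eps) \leq C\eps^{2/3}$, and each payment lies between $0$ and $C \log(n/\eps)$.
\end{proposition}

The proof is in appendix \ref{app:auction}.

\begin{remark}
The lower bounds allow arbitrary payments. The mechanisms of this section can be made ex-post individually rational for truthful bidders by refunding the largest possible forecasting charge as a lump sum, but they may then run a deficit. We do not know whether the rate in Theorem \ref{theorem:main} can be attained with individual rationality and no subsidies.
\end{remark}

\section{Related literature}

Strict incentives at vanishing cost appear in Bergemann and Morris (2009) and Escudé and Sinander (2020). The closest quantitative work is by Fiat, Karlin, Koutsoupias and Vidali (2013), who use `strongly truthful' mechanisms to withstand externalities, and by Aggarwal, Gupta, Perlroth and Velegkas (2024), who bound the revenue of randomised truthful auctions played by learning algorithms. We are not aware of earlier matching bounds on efficiency over all mechanisms. Balseiro, Besbes and Castro (2024) study a seller who \emph{benefits} from a single buyer's $\eps$-optimisation. Their exponent has the same form as ours, but is governed by the curvature of the revenue function.

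The price-of-anarchy literature bounds losses in given auction formats, across equilibria and learning outcomes (Syrgkanis and Tardos, 2013; Hartline, Hoy and Taggart, 2023). Brooks and Du (2024) optimise over mechanisms against the worst information structure and exact equilibrium, and Whitmeyer (2026) uses unrestricted payments to obtain a unique equilibrium under a known independent prior. The gap between our two theorems is a `revelation gap' in the spirit of Feng and Hartline (2018).

Several of our tools are borrowed. Huang and Kannan (2012) regularise the Vickrey--Clarke--Groves mechanism by entropy, and the barrier estimate in §\ref{sec:strict} is of a kind familiar from interior-point methods (Nesterov and Nemirovskii, 1994). Bets on others' reports go back to Crémer and McLean (1988), and the level-by-level elicitation of beliefs to Abreu and Matsushima (1992). The telescoping of entropies in Lemma \ref{lemma:forecasts} is a standard route to approximate conditional independence (e.g. Raghavendra and Tan, 2012).

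\appendix

\section{Proof of Proposition \ref{prop:auction}}
\label{app:auction}

Payments lie in $[0,1+\log N']$, which gives the second claim. For the first, fix a play with regret at most $\eps$. We write $\lesssim$ for inequality up to an absolute constant.

\paragraph{Step 1: the losers' regret.}
Fix a realisation. Let $i$ be the highest bidder, drop her superscript, and let $h$ be a bidder with the highest value. The realised loss is at most $\varphi(y,b) + t^h - t$.

Consider a level $z \in (t+1/N, t^h-1/N)$, and suppose that $z \geq b$ or $\varphi(z,b) > \varphi(y,b)$. Then $z > y \geq b^h$, and bidding $[z+1/N]^h > z$ would raise $h$'s allocation by at least $\kappa$. By \eqref{eq:gain}, the measure of such levels is at most $1/\kappa$ times $h$'s gain from bidding truthfully. These gains are non-negative for all bidders, and their sum has expectation at most $\eps$. So the loss is at most
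\begin{equation}
\frac{2}{N} + \frac{\eps}{\kappa} + \sum_i \E\left[ \varphi^i(y^i,b^i)\1\{y^i<b^i\} + \int_{Z^i} \1\{ y^i \in Y^i_z \} \dd z \right] ,
\label{eq:decomp}
\end{equation}
where $Z^i = (t^i+1/N,b^i)$ and $Y^i_z = \{ y<b^i : \varphi^i(y,b^i) \geq \varphi^i(z,b^i) \}$.

\paragraph{Step 2: forecasts are nearly accurate.}
Fix any bidder, drop her superscript, and condition on her type and message $(t,b,G)$. Let $\pi$ be the conditional law of $y$, let $v = \pi[0,b]$, and let $R$ be her conditional gain from a best deviation. Let $d$ be the Kullback--Leibler divergence $\mathrm{KL}(\pi \| G)$. Since $\sum_y (\sqrt{\pi(y)} - \sqrt{G(y)})^2 \leq d$, every set $Y$ satisfies
\begin{equation}
\pi(Y) \leq 2G(Y)+2d \quad\text{and}\quad G(Y) \leq 2\pi(Y)+2d .
\label{eq:hellinger}
\end{equation}
Let $\alpha_1=\kappa$ and $\alpha_2 = 500\kappa^2 \leq \kappa$, and let $E_j = \{ y<b : G[y,b] \leq \alpha_j G[0,b] \}$. Then $G(E_j) \leq \alpha_j G[0,b]$, so \eqref{eq:hellinger} yields
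\begin{equation}
\pi(E_j) \leq 4\alpha_j v + 3d
\quad\text{and}\quad
\E\left[ \varphi(y,b)\1\{y<b\} \right] \leq 8\kappa^2 v + 6\kappa d .
\label{eq:share}
\end{equation}

Since $N' \geq |B|/\delta$, there is a forecast $G' \geq (1-\delta)\pi$, and it has $\mathrm{KL}(\pi \| G') \leq 2\delta$. Switching to $G'$ lowers the expected forecasting charge by at least $d-2\delta$. The bidder's forecast otherwise enters her payoff only through the term
\[
-(t-b)\varphi(y,b)\1\{y<b\} - \int_0^b \varphi(y,[z])\1\{y<[z]\} \dd z .
\]
Under $G$, this has expectation at most $8\kappa^2v + 6\kappa d$. Under $G'$, it has expectation at least $-2(8\kappa^2 v + 12\kappa\delta)$, by \eqref{eq:share} applied to $G'$ and to the bids $[z] \leq b$. Hence $R \geq d/2 - 24\kappa^2 v - 4\delta$, that is,
\begin{equation}
d \leq 48\kappa^2 v + 2R + 8\delta .
\label{eq:kl}
\end{equation}

\paragraph{Step 3: the winner's regret.}
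Fix $z \in Z$. If $G[z,b] > \alpha_j G[0,b]$, then \eqref{eq:hellinger} gives $\alpha_j v \leq 2G[z,b] + d \leq 4\pi[z,b] + 5d$. Using \eqref{eq:kl} and $240\kappa^2 \leq \alpha_j/2$, we obtain
\begin{equation}
\alpha_j v \lesssim \pi[z,b] + R + \delta .
\label{eq:absorb}
\end{equation}
There are three cases. If $\varphi(z,b)=0$, then $\pi(Y_z)=v$, and \eqref{eq:absorb} holds for $j=1$. If $\varphi(z,b)=\kappa$, then $\pi(Y_z) = \pi(E_1) \leq 4\kappa v + 3d$, and \eqref{eq:absorb} holds for $j=2$. If $\varphi(z,b)=2\kappa$, then $\pi(Y_z) = \pi(E_2) \leq 4\alpha_2 v + 3d$. By \eqref{eq:kl}, we have in every case
\[
\pi(Y_z) \lesssim \kappa^2 v + \left( \pi[z,b] + R + \delta \right)/\kappa .
\]

When $y \in [z,b)$, bidding $[z-1/N]<z$ instead of $b$ lowers the bidder's allocation by at least $1/2$. So \eqref{eq:gain} gives $\int_Z \pi[z,b] \dd z \leq 2R$. Together with \eqref{eq:share} and \eqref{eq:kl}, this shows that the bracket in \eqref{eq:decomp} has conditional expectation $\lesssim \kappa^2 v + (R+\delta)/\kappa$. Since $\sum_i \E v^i = 1$ and $\sum_i \E R^i \leq \eps$, the loss is $\lesssim \kappa^2 + (\eps + n\delta)/\kappa \lesssim \eps^{2/3}$. \qed

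\section{Proof of Theorem \ref{theorem:main}(a)}
\label{app:general}

We first describe a family of monotone perturbations of the efficient rule. We show that one of them performs well when bids are independent. We then use forecasts to make bids nearly conditionally independent, and finally assemble the mechanism.

Fix $\kappa \in (0,1]$, and let $\xi = \kappa^{k/(k-1)}$ and $N = \lceil 1/\xi \rceil$. Bids lie in $B = \{0,1/N,\dots,1\}$, and $[z]$ denotes rounding down.

\subsection{Perturbing the efficient rule}

Order the essential alternatives, and let $a^*(b)$ be the first one that is efficient at $b \in B^n$. Let $\Delta \in (0,1]$ be the smallest non-zero value of $|x_a^i - x_{a'}^i|$.

Suppose that raising $b^i$ changes $a^*$ from $a$ to $a'$. Then $w(a',\cdot)-w(a,\cdot)$ goes from non-positive to non-negative, and the tie-breaking rule prevents it from being zero at both profiles. So $x^i_{a'} \geq x^i_a + \Delta$. In particular, each level set of $a^*$ meets each axis-parallel line of $B^n$ in an interval.

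Fix an ordered pair $\nu = (a,a')$ of neighbours. Let
\[
e = x_{a'}-x_a, \qquad S = \{ i : e^i \neq 0 \}, \qquad D = \{ b \in B^n : a^*(b)=a \} .
\]
For $i \in S$, order $i$'s bids by $z \preceq z'$ iff $e^i z \leq e^i z'$. Until the end of §\ref{app:forecasts}, intervals, minima, maxima and monotonicity refer to these orders. Call $Q \subseteq B^n$ a \emph{lower set} iff $b \in Q$ implies $z \in Q$ whenever $z^i \preceq b^i$ for all $i \in S$. One lower set is
\[
Q_0 = \{ b \in B^n : w(a',b) \leq w(a,b) \} \supseteq D .
\]
For a lower set $Q$ and $i \in S$, let $\tau^i_Q(b^{-i}) = \max\{ z : (z,b^{-i}) \in D \cap Q \}$, if this set is non-empty.

The \emph{rule $(\nu,Q)$} selects $a^*(b)$, except that on $D \setminus Q$ it selects $a'$ with probability $\Delta/2$. This leaves the allocation of $i \notin S$ unchanged. For $i \in S$, consider $\operatorname{sgn}(e^i)$ times her allocation, as her bid rises in the order $\preceq$. Under $a^*$, this rises by at least $\Delta$ whenever the alternative changes. The perturbation adds $|e^i|\Delta/2 \in [\Delta^2/2,\Delta/2]$ on a final segment of the line's intersection with $D$. Two facts follow.
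\begin{itemize}
\item[(M)] Each agent's allocation is increasing in her bid, in the usual order.
\item[(J)] The allocation of $i \in S$ changes by at least $\Delta^2/2$ when her bid moves from $\tau^i_Q(b^{-i})$ to its $\preceq$-successor.
\end{itemize}

\subsection{Independent bids}

A \emph{target} for $b$ is a profile $s \in B^n$ with $s^i \succeq b^i$ for $i \in S$ and $s^i = b^i$ for $i \notin S$. Say that $i \in S$ \emph{crosses} $Q$ iff $\tau^i_Q(b^{-i})$ is defined and $b^i \preceq \tau^i_Q(b^{-i}) \prec s^i$. Let $K_0 = k + (k+3)2^{k-1}$, and define
\[
\Gamma(Q,b,s) = \1\{ b \in D,\ s \notin Q_0 \} + \1\{ b \in D \setminus Q \} - \frac{K_0}{\kappa}\, \#\{ i \in S : \text{$i$ crosses $Q$} \} .
\]
The three terms will account for coordination failure, deliberate distortion and regret, respectively. The next lemma is the heart of the proof. It allows different agents' targets to be correlated.

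\begin{lemma}
\label{lemma:key}
Let $b$ be a random bid profile and $s$ a random target for it. If $(b^i,s^i)$ is independent of $b^{-i}$ for each $i \in S$, then $\E\, \Gamma(Q,b,s) \leq K_0 \xi$ for some lower set $Q$.
\end{lemma}

\begin{proof}
Label $S = \{1,\dots,d\}$, where $1 \leq d \leq k$. Let $f(Q)$ be the expected number of agents who cross $Q$, and $\mu(Q) = \PP(b \in D \setminus Q)$. Set
\[
u = \xi + \max_Q \left[ f(Q)/\kappa - \mu(Q) \right] .
\]
Since $\mu(Q_0)=0$, we have $u \geq \xi$, and
\begin{equation}
f(Q) \leq \kappa \left( \mu(Q)+u \right) \quad \text{for every lower set $Q$.}
\label{eq:flux}
\end{equation}
It suffices to show that $\PP(b \in D,\ s \notin Q_0) \leq K_0 u$, since the maximising $Q$ then has the desired property.

\emph{Step 1: deterministic substitutes for the targets.}
Fix $\lambda>0$ and $i \in S$. Let $F^i(\tau) = \PP(b^i \preceq \tau \prec s^i)$, and define
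\[
T^i(z) = \min \left\{ \tau \succeq z : F^i(\tau) \leq \lambda\, \PP(z \preceq b^i \preceq \tau) \right\} .
\]
This is well-defined since $F^i$ vanishes at the greatest bid. It is increasing, since a $\tau$ that qualifies for $z$ also qualifies for every smaller $z$. We claim that for every interval $I$ and every $\tau$,
\begin{align}
\PP\left( b^i, s^i \in I,\ s^i \succ T^i(b^i) \right) &\leq \lambda\, \PP(b^i \in I) , \label{eq:cover} \\
\PP\left( b^i \preceq \tau \prec T^i(b^i) \right) &\leq F^i(\tau)/\lambda . \label{eq:expand}
\end{align}

For \eqref{eq:cover}, cover $I$ by disjoint blocks $[z_j,T^i(z_j)]$, where $z_1 = \min I$ and $z_{j+1}$ is the successor of $T^i(z_j)$. If the event occurs with $b^i$ in block $j$, then $b^i \preceq T^i(z_j) \prec s^i$, and so the block lies within $I$. The probability of this is at most $F^i(T^i(z_j))$, which is at most $\lambda$ times the probability that $b^i$ lies in the block. Now sum over the blocks within $I$.

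For \eqref{eq:expand}, let $z$ be the least bid with $z \preceq \tau \prec T^i(z)$; if there is none, there is nothing to prove. The left-hand side is at most $\PP(z \preceq b^i \preceq \tau)$, which is less than $F^i(\tau)/\lambda$ by the definition of $T^i(z)$.

\emph{Step 2: shrinking $Q_0$ one agent at a time.}
For $j=1,\dots,d$, let
\[
Q_j = \left\{ z \in B^n : \left( T^1(z^1),\dots,T^j(z^j),z^{j+1},\dots,z^n \right) \in Q_0 \right\} .
\]
These are lower sets, and $Q_j \subseteq Q_{j-1}$. If $b \in (D \cap Q_{j-1}) \setminus Q_j$, then $(T^j(b^j),b^{-j}) \notin Q_{j-1}$, so that $b^j \preceq \tau^j_{Q_{j-1}}(b^{-j}) \prec T^j(b^j)$. Conditioning on $b^{-j}$, and using independence and \eqref{eq:expand}, we get $\mu(Q_j) - \mu(Q_{j-1}) \leq f(Q_{j-1})/\lambda$. By \eqref{eq:flux} and induction,
\begin{equation}
\mu(Q_j) + u \leq u \left( 1+\kappa/\lambda \right)^j .
\label{eq:growth}
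\end{equation}

\emph{Step 3: take $\lambda=\xi$.}
Let $Q^*$ be the resulting set $Q_{d-1}$. Since $\kappa/\xi \geq 1$ and $(\kappa/\xi)^{k-1} = 1/\kappa$, inequalities \eqref{eq:growth} and \eqref{eq:flux} give
\begin{equation}
\kappa\, \mu(Q^*) \leq 2^{k-1}u \quad\text{and}\quad f(Q^*) \leq 2^{k-1} u .
\label{eq:qstar}
\end{equation}
Suppose that $b \in D \cap Q^*$, that $s \notin Q_0$, and that $s^j \preceq T^j(b^j)$ for all $j<d$. Then $(s^d,b^{-d}) \notin Q^*$, so agent $d$ crosses $Q^*$. By \eqref{eq:cover} with $I=B$, it follows that
\[
\PP(b \in D \cap Q^*,\ s \notin Q_0) \leq (d-1)\xi + f(Q^*) \leq \left( k-1+2^{k-1} \right) u .
\]

\emph{Step 4: take $\lambda=\kappa$.}
Keep $Q^*$, but now let $T^j$ and $Q_d$ be those for $\lambda=\kappa$. By \eqref{eq:growth}, $\mu(Q_d) \leq 2^k u$. If $s \notin Q_0$, then either $b \notin Q_d$, or $s^j \succ T^j(b^j)$ for some $j$.

Given $b^{-j}$, the set $I = \{ z : (z,b^{-j}) \in D \setminus Q^* \}$ is a final segment of the interval $\{ z : (z,b^{-j}) \in D \}$. So if $b^j \in I$ and $s^j \notin I$, then $j$ crosses $Q_0$. By independence and \eqref{eq:cover},
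\[
\PP\left( b \in D \setminus Q^*,\ s^j \succ T^j(b^j) \right) \leq \kappa\, \mu(Q^*) + \PP(\text{$j$ crosses $Q_0$}) .
\]
Summing over $j$, and using \eqref{eq:qstar} and $f(Q_0) \leq u$, we obtain
\[
\PP(b \in D \setminus Q^*,\ s \notin Q_0) \leq \left( 2^k + k2^{k-1} + 1 \right) u .
\]
The bounds from steps 3 and 4 add up to $K_0 u$.
\end{proof}

\subsection{Forecasts}
\label{app:forecasts}

Fix an integer $J \geq 1$ and $\delta>0$. Agent $i$'s message will be $m^i = (b^i,r^i_1,\dots,r^i_J)$, where $r^i_{j+1}$ is a forecast of
\[
Y^i_j = \left( b^{-i}, r^{-i}_1, \dots, r^{-i}_j \right), \qquad j=0,\dots,J-1 .
\]
Recursively, $Y^i_j$ has finitely many possible values, and $r^i_{j+1}$ is chosen from a finite set of full-support distributions over them. We take this set to be so rich that every distribution $\pi$ has $\mathrm{KL}(\pi \| r) \leq \delta$ for some member $r$; a fine enough grid will do.

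Write $H$ for entropy and $\mathrm{I}$ for mutual information. Given $\nu$, call a joint law of messages and targets $(m,s)$ \emph{accurate} iff
\begin{equation}
\E\left[ -\log r^i_{j+1}(Y^i_j) \right] \leq H\left( Y^i_j \mid m^i,s^i \right) + 2\delta \quad \text{for all $i \in S$ and $j<J$.}
\label{eq:accurate}
\end{equation}

\begin{lemma}
\label{lemma:forecasts}
If $J$ is large enough and $\delta$ small enough, then for each $\nu$ there is a map from forecast profiles to lotteries over lower sets $Q$ such that $\E\, \Gamma(Q,b,s) \leq (K_0+1)\xi$ under every accurate law.
\end{lemma}

\begin{proof}
There are finitely many $\nu$, so we may fix one. Both $\min_Q \E\,\Gamma(Q,b,s)$ and $\sum_{i \in S} \mathrm{I}(b^i,s^i ; b^{-i})$ are continuous on the compact set of laws of $(b,s)$. The latter is non-negative, and where it vanishes, the former is at most $K_0\xi$ by Lemma \ref{lemma:key}. So there is a $K_1$, not depending on $J$ or $\delta$, such that every law satisfies
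\begin{equation}
\min_Q \E\,\Gamma(Q,b,s) \leq \left( K_0+\tfrac12 \right)\xi + K_1 \sum_{i \in S} \mathrm{I}(b^i,s^i ; b^{-i}) .
\label{eq:compact}
\end{equation}

Fix an accurate law, and let $R_j$ list all agents' forecasts of orders $1,\dots,j$. By Gibbs's inequality, the left-hand side of \eqref{eq:accurate} is at least $H(Y^i_j \mid r^i_{j+1})$. Thus $\mathrm{I}(Y^i_j ; m^i,s^i \mid r^i_{j+1}) \leq 2\delta$. The chain rule gives the middle inequality in
\begin{align*}
H(b^{-i} \mid R_{j+1})
&\leq H\left( b^{-i} \mid r^i_{j+1}, r^{-i}_1,\dots,r^{-i}_j \right) \\
&\leq H\left( b^{-i} \mid m^i, s^i, r^{-i}_1,\dots,r^{-i}_j \right) + 2\delta
\leq H\left( b^{-i} \mid b^i,s^i,R_j \right) + 2\delta ,
\end{align*}
and the other two hold because conditioning reduces entropy. Therefore
\[
\mathrm{I}(b^i,s^i ; b^{-i} \mid R_j) \leq H(b^{-i} \mid R_j) - H(b^{-i} \mid R_{j+1}) + 2\delta .
\]
The entropies telescope in $j$. So for some $j<J$,
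\[
\sum_{i \in S} \mathrm{I}(b^i,s^i ; b^{-i} \mid R_j) \leq n \left( \frac{n \log |B|}{J} + 2\delta \right) .
\]
Choose $J$ and $\delta$ so that the right-hand side is at most $\xi/(2K_1)$. Applying \eqref{eq:compact} conditional on each value of $R_j$, we obtain a map from forecast profiles to lower sets with $\E\,\Gamma \leq (K_0+1)\xi$.

This map depends on the law. However, the accurate laws form a compact convex set, because conditional entropy is continuous and concave. There are finitely many maps, and $\E\,\Gamma$ is linear in the law. By the minimax theorem, a single lottery over maps works for all accurate laws.
\end{proof}

\subsection{The mechanism}

Take $J$, $\delta$ and the maps from Lemma \ref{lemma:forecasts}. Agents simultaneously submit bids and forecasts. The principal draws $\nu$ uniformly from the ordered pairs of neighbours, draws $Q$ according to $\nu$ and the forecasts, and applies the rule $(\nu,Q)$ to the bids. Agent $i$ pays the expectation of her envelope payment under the rule drawn, plus
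\[
-\frac{3}{\delta} \sum_{j=0}^{J-1} \log r^i_{j+1}(Y^i_j) .
\]
This mechanism is finite. Fix a play with regret at most $\eps \leq 1$. From now on, $\lesssim$ hides constants that depend only on the environment.

For each $\nu=(a,a')$ and $\theta \in [0,1]$, define a target $s_\theta$ as follows. For $i \in S$, let $z^i_\theta = t^i - \theta \operatorname{sgn}(e^i)$, and set $s^i_\theta = [z^i_\theta]$ if $e^i z^i_\theta > e^i b^i$. In all other cases, set $s^i_\theta = b^i$. Note that $s^i_\theta$ is a function of $(t^i,m^i)$.

\paragraph{The law of $(m,s_\theta)$ is accurate.}
Agent $i$ could replace $r^i_{j+1}$ with a forecast within divergence $\delta$ of the law of $Y^i_j$ given $(m^i,s^i_\theta)$. This leaves her other forecasting charges unchanged, and changes the rest of her payoff by at most $2$. Since her regret is at most $1$,
\[
\frac{3}{\delta} \left( \E\left[ -\log r^i_{j+1}(Y^i_j) \right] - H\left( Y^i_j \mid m^i,s^i_\theta \right) - \delta \right) - 2 \leq 1 ,
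\]
which is \eqref{eq:accurate}. So by Lemma \ref{lemma:forecasts},
\begin{equation}
\PP(b \in D,\ s_\theta \notin Q_0) + \PP(b \in D \setminus Q) \leq (K_0+1)\xi + K_0 f_\nu(\theta)/\kappa ,
\label{eq:final}
\end{equation}
where $f_\nu(\theta)$ is the expected number of agents who cross $Q$ under the target $s_\theta$.

\paragraph{Crossings cause regret.}
Let agent $i$ replace her bid with $[t^i]$, keeping her forecasts. This affects neither her forecasting charges nor the law of $(\nu,Q)$. By (M) and \eqref{eq:gain}, she weakly gains under every rule. If $i \in S$, then by (J) and the substitution $z=z^i_\theta$ in \eqref{eq:gain}, she gains at least $\Delta^2/2$ times the measure of those $\theta$ for which she crosses $Q$. Hence $\sum_\nu \int_0^1 f_\nu(\theta) \dd\theta \lesssim \eps$.

\paragraph{The loss is small.}
Write $\gamma(z) = w(a',z)-w(a,z)$. Since $e^i s^i_\theta \geq e^i t^i - \theta - 1/N$ for each $i \in S$, we have $\gamma(s_\theta) \geq \gamma(t) - n\theta - n/N$. Thus $s_\theta \notin Q_0$ whenever $\theta < \gamma(t)/n - 1/N$. If $b \in D$, then $\gamma(t) \leq \gamma(b)+n \leq n$, and so
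\[
\gamma(t)^+ \leq \frac{n}{N} + n \int_0^1 \1\{ s_\theta \notin Q_0 \} \dd\theta .
\]
By Lemma \ref{lemma:geometry}(a), summing over the neighbours of $a^*(b)$ bounds $W(t)-w(a^*(b),t)$ up to the factor $K$. The mechanism departs from $a^*(b)$ only if $b \in D \setminus Q$, and a departure costs at most $\bar w$. Using \eqref{eq:final}, the loss is therefore
\[
\lesssim \frac{1}{N} + \sum_\nu \int_0^1 \Bigl[ \PP(b \in D,\ s_\theta \notin Q_0) + \PP(b \in D \setminus Q) \Bigr] \dd\theta
\lesssim \kappa^{k/(k-1)} + \frac{\eps}{\kappa} .
\]
Taking $\kappa = \eps^{(k-1)/(2k-1)}$ makes both terms equal to $\eps^{k/(2k-1)}$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Abreu, D., \& Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: Incomplete information. Working paper.

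Aggarwal, G., Gupta, A., Perlroth, A., \& Velegkas, G. (2024). Randomized truthful auctions with learning agents. \emph{Advances in Neural Information Processing Systems}, 37.

Balseiro, S. R., Besbes, O., \& Castro, F. (2024). Mechanism design under approximate incentive compatibility. \emph{Operations Research}, 72(1).

Bergemann, D., \& Morris, S. (2009). Robust implementation in direct mechanisms. \emph{Review of Economic Studies}, 76(4).

Bergemann, D., \& Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11(2).

Brooks, B., \& Du, S. (2024). On the structure of informationally robust optimal mechanisms. \emph{Econometrica}, 92(5).

Crémer, J., \& McLean, R. P. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56(6).

Escudé, M., \& Sinander, L. (2020). Strictly strategy-proof auctions. \emph{Mathematical Social Sciences}, 107. arXiv:1807.11864.

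Feng, Y., \& Hartline, J. D. (2018). An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). \emph{Proceedings of FOCS}.

Fiat, A., Karlin, A. R., Koutsoupias, E., \& Vidali, A. (2013). Approaching utopia: Strong truthfulness and externality-resistant mechanisms. \emph{Proceedings of ITCS}. arXiv:1208.3939.

Hartline, J., Hoy, D., \& Taggart, S. (2023). Robust analysis of auction equilibria. arXiv:2310.03702.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4).

Huang, Z., \& Kannan, S. (2012). The exponential mechanism for social welfare: Private, truthful, and nearly optimal. \emph{Proceedings of FOCS}.

Nesterov, Y., \& Nemirovskii, A. (1994). \emph{Interior-point polynomial algorithms in convex programming}. SIAM.

Raghavendra, P., \& Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of SODA}.

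Syrgkanis, V., \& Tardos, É. (2013). Composable and efficient mechanisms. \emph{Proceedings of STOC}.

Whitmeyer, M. (2026). Principal revelations of the revelation principle. arXiv:2611.30612.

\endgroup

\end{document}
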